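# THE PRICE OF DECENTRALIZATION FOR INDEPENDENT AGENTS UNDER K-SPARSE STALL FAULTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Guarantees for sparse-fault value factorization concern one Bellman backup and do not say how good a decentralized policy can be. We answer this question in the basic setting where additive factorization is exact without faults: $N$ agents have independent local MDPs and nonnegative additive rewards, and a fault freezes an agent for one step. An adaptive adversary stalls at most $K$ agents per step and at most $\rho$ in expectation, with $1\le\rho\le K$. This couples the agents into a game with exponentially many states. We measure *damage*, the discounted return lost relative to the fault-free optimum.

We construct a deterministic policy, using no communication, whose worst-case damage is $O(\Lambda^2)$ times that of the best centralized controller. Here $\Lambda=1+\ln(1+\ln\kappa)$, and $\kappa$ is the largest local value divided by the mean of the $\lfloor\rho\rfloor$ largest initial values. The factor falls to $2+\varepsilon$ once $\rho\ge C\varepsilon^{-4}\Lambda^2$, for an absolute constant $C$. By contrast, the fault-free optimal policy can lose a factor $\Omega(\kappa)$. For fixed $\varepsilon$, the policy is computed in time polynomial in the local model sizes, the effective horizon, and $\kappa$. The same factors give a whole-horizon guarantee for greedy fault selection, for which the constant 2 is tight.

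## 1 INTRODUCTION

A robot fleet that must tolerate stalls should not let a large part of its output depend on a few robots. Whether one robot is too important depends on what the others are carrying. Faults therefore create a coordination problem even among robots that never meet. A central dispatcher can watch the whole fleet and react, but a policy obtained by value factorization (Sunehag et al., 2018; Rashid et al., 2020) sees only one robot.

Anonymous (2026) introduced KW-DRO, which models stalls by a Wasserstein ball of radius $\rho$ supported on patterns of at most $K$ faults. They showed that greedy selection solves one robust backup exactly for VDN, and captures a $1-1/e$ fraction of its damage for a convex QMIX mixer. Their comparison holds the value function fixed. It leaves open how much a decentralized policy must lose against the optimal robust controller, whose value function need not factor.

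The one-step guarantee cannot be extended in full generality. With interacting agents, total damage is NP-hard to approximate within any constant, even when QMIX represents the robust value exactly (Proposition 9). We study agents that are coupled only through the adversary, and whose stalls postpone their work. In this setting the price of decentralization has no direct dependence on the number of agents, the discount, or the sizes of the state spaces. Our contributions are:

- **An end-to-end guarantee.** For independent agents and $1\le\rho\le K$, a decentralized policy comes within $O(\Lambda^2)$ of the optimal centralized damage, and within $2+\varepsilon$ when $\rho\ge C\varepsilon^{-4}\Lambda^2$ (Section 3).
- **A factorized algorithm.** The policy and a certificate for its damage are computed from the known local MDPs in pseudo-polynomial time, without forming joint states or fault patterns (Section 4).
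- **Lower bounds.** The constant 2 is tight for greedy selection. At $\rho=K=1$, decentralization can cost a factor approaching $4/3$, and ignoring faults can cost $\Omega(\kappa)$ at every integer radius (Section 5).

## 2 Related Work

**Robust reinforcement learning.** Rectangular robust MDPs admit dynamic programming (Iyengar, 2005), but here it would run over the joint state space. Mannor et al. (2012) and Wu et al. (2024) study budgets on the number of deviations in a single MDP. Qu et al. (2026) develop robust value factorizations that preserve consistency of greedy actions. Wang (2026) addresses joint-action dependence in robust MARL, and Sun & Wang (2026) study learning under Byzantine attacks. We know of no earlier multiplicative comparison between decentralized and centralized control under per-step sparse faults.

**Weakly coupled control.** Independent processes linked by a budget are usually treated by Lagrangian relaxation (Whittle, 1988; Adelman & Mersereau, 2008). This gives asymptotic optimality (Brown & Smith, 2020) and constant factors for special bandit models (Guha et al., 2010; Farias & Madan, 2011). In those problems one planner spends the budget. Here an opponent spends it, and a centralized team can coordinate to exhaust it. Becker et al. (2004) study transition-independent agents coupled through rewards.

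**Thresholds and chaining.** Splitting a payoff into a threshold term and a remainder comes from prophet inequalities (Samuel-Cahn, 1984). Comparing a solution fixed in advance with a data-dependent one by a union bound appears in universal stochastic set cover (Grandoni et al., 2013). We use chaining with weighted union bounds, as in Audibert & Bousquet (2007). The structure that makes these tools apply to stalls is given by Lemmas 4 and 5.

## 3 Theory: Decentralized Control from a Public Value Cap

Complete proofs are in Appendix A.

### 3.1 The Stall Game

Agent $i$ has a finite MDP $(\mathcal S_i,\mathcal A_i,P_i,r_i)$ with $r_i\ge0$ and a fixed initial state $s_{i,0}$. The action `noop` earns zero and leaves the local state unchanged. Transitions are independent given the states and actions. The team earns $\sum_i r_i$, discounted by $\gamma\in(0,1)$. Let $V_i$ be the optimal fault-free value function of agent $i$, and let $V_{\max}=\max_{i,s}V_i(s)$.

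**Definition 1 (Stall game).** *At each step $t$, an adversary who sees the whole history draws a set $S_t$ of agents, which must play* `noop`*. A centralized controller sees the history and $S_t$ and chooses the other actions. Under a decentralized policy, each agent sees only its own past states and faults. The damage is*

$$\sum_iV_i(s_{i,0})-\mathbb E\sum_{t\ge0}\gamma^t\sum_i r_i(s_{i,t},a_{i,t}).$$

*The optimal damage $\mathcal D^\star(\rho,K)$ is the infimum over centralized controllers of the supremum over adversaries with $|S_t|\le K$ and $\mathbb E[\,|S_t|\mid\text{history}\,]\le\rho$.*

These constraints are exactly the $K$-sparse Wasserstein set of Anonymous (2026). Thus $\mathcal D^\star$ is the damage at the fixed point of their full robust operator.

With exact fault-free VDN utilities, stalling agent $i$ lowers its utility by $(1-\gamma)V_i(s_{i,t})$. The *greedy adversary* with budget $k$ therefore stalls the $k$ agents with the largest $V_i(s_{i,t})$, breaking ties by index. Let $\mathcal D^{\rm gr}(k)$ be the least damage a centralized controller can achieve against it. A deterministic controller attains this minimum, because it faces a finite discounted MDP.

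Let $m_0$ be the sum of the $k$ largest values $V_i(s_{i,0})$. We assume $m_0>0$, since otherwise every damage is zero. Define

$$\kappa\triangleq kV_{\max}/m_0\ge1,\qquad \Lambda\triangleq1+\ln(1+\ln\kappa).$$

### 3.2 Core Result: The Price of Decentralization

**Theorem 1 (Decentralized damage bound).** *There is an absolute constant $C$ with the following property. For every stall game, integer $1\le k\le N$, radius $\rho>0$, and $\delta\in(0,\frac12]$, Algorithm 1 returns a deterministic decentralized policy $\pi$ and a number $\mathcal C$ such that:*

1. *the damage of $\pi$ is at most $\mathcal C$ against every adversary with $\mathbb E|S_t|\le\rho$ for all $t$;*
2. *$\mathcal C\le R\,\mathcal D^{\rm gr}(k)$, where*

$$R=(1+20\delta)\Big(1+\frac\rho k\Big)+\frac{C\Lambda^2}{k\delta^3}.\tag{1}$$

*After the local MDPs are solved, the algorithm uses $(\kappa/\delta)^{O(\delta^{-1}\log(1/\delta))}(1-\gamma)^{-1}\sum_i|\mathcal S_i|^2|\mathcal A_i|$ arithmetic operations.*

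**Corollary 2 (Guarantee at the same radius).** *In a stall game with $1\le\rho\le K\le N$, take $k=\lfloor\rho\rfloor$. Let $\mathcal D^\pi$ be the worst-case damage of $\pi$ over the adversaries of Definition 1. Then*

$$\mathcal D^{\rm gr}(k)\le\mathcal D^\star(\rho,K)\le\mathcal D^\pi\le\mathcal C\le R\,\mathcal D^{\rm gr}(k).\tag{2}$$

*Taking $\delta=\frac12$ gives $R=O(\Lambda^2)$. For $\varepsilon\in(0,1]$, taking $\delta=\varepsilon/100$ gives $R\le2+\varepsilon$ whenever $\rho\ge C'\varepsilon^{-4}\Lambda^2$, where $C'$ is absolute.*

The first two inequalities hold because the greedy adversary and $\pi$ are both admissible. The rest is Theorem 1 with $\rho/k\le1+1/k$.

All quantities in (2) lie within a factor $R$ of one another. Hence $\mathcal C$ approximates the optimal damage, and greedy selection inflicts at least $\mathcal D^\star/R$ on every controller. The outer terms do not depend on $K$, so enlarging $K$ at fixed $\rho$ also increases the optimal damage by at most this factor.

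### 3.3 Capped Policies and Their Certificate

Write $W_i(s,t)=\gamma^tV_i(s)$ for an agent's present value and $W_{i,t}=W_i(s_{i,t},t)$. A *cap* is a nonnegative sequence $\theta=(\theta_t)_{t\ge0}$. Under a cap, an agent must play `noop` whenever $W_i(s,t)>\theta_t$. Its optimal fault-free present value under this rule satisfies

$$u_i^\theta(s,t)=\max_{a\text{ allowed}}\Big[\gamma^tr_i(s,a)+\sum_{s'}P_i(s'\mid s,a)\,u_i^\theta(s',t+1)\Big],\qquad 0\le u_i^\theta\le W_i.\tag{3}$$

In the policy $\pi^\theta$, each agent keeps a private clock $n$, starting at zero, and attempts a maximizer of (3) at $(s,n)$. If a fault blocks an action other than `noop`, the clock pauses. Otherwise it advances by one. Define

$$\|\theta\|\triangleq(1-\gamma)\sum_{t\ge0}\max_{n\le t}\gamma^{t-n}\theta_n,\qquad
\mathcal C_\rho(\theta)\triangleq\sum_i\big(V_i(s_{i,0})-u_i^\theta(s_{i,0},0)\big)+\rho\|\theta\|.\tag{4}$$

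**Lemma 3 (Certificate).** *If $\mathbb E|S_t|\le\rho$ for all $t$, the damage of $\pi^\theta$ is at most $\mathcal C_\rho(\theta)$.*

A good cap can be extracted from the centralized game. Fix a controller playing against the greedy adversary. Let $w_t$ be the $k$-th largest of the $W_{i,t}$, and let $m_t$ be the sum of the $k$ largest. For any family $u=(u_i)$ with $0\le u_i\le W_i$, define its residuals along the run by

$$d_{i,t}(u)\triangleq u_i(s_{i,t},t)-\gamma^tr_i(s_{i,t},a_{i,t})-\sum_{s'}P_i(s'\mid s_{i,t},a_{i,t})\,u_i(s',t+1),$$

where $a_{i,t}$ is the executed action. Set

$$Y(u)\triangleq\sum_i\big(V_i(s_{i,0})-u_i(s_{i,0},0)\big)+\sum_{t,i}d_{i,t}(u).\tag{5}$$

For each fixed $u$, telescoping shows that $\mathbb E\,Y(u)$ equals the damage. Put $X=Y(W)$. This is a sum of nonnegative residuals, and we write $X_{<t}$ and $X_{\ge t}$ for its parts before and from time $t$.

**Lemma 4 (The greedy threshold persists).** *Every agent with $W_{i,t}>w_t$ plays* `noop`*. Moreover, on every run,*

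$$w_{t+1}\ge\gamma w_t,\qquad kw_t\le m_t\le X_{\ge t},\qquad k(1-\gamma)\sum_tw_t\le X.\tag{6}$$

If the dynamics and the controller are deterministic, then $w$ is itself a cap that the run respects. The first term of $\mathcal C_\rho(w)$ is then at most $X$, and $\|w\|\le X/k$. This gives the factor $1+\rho/k$ with no error term.

### 3.4 From a Random Threshold to a Fixed Cap

With stochastic dynamics, the controller can tune $w$ to the agents' luck, whereas a cap must be fixed in advance. We bound this advantage one value scale at a time.

**Lemma 5 (Low caps have small influence).** *Let $\theta\le\theta'$, and suppose that $\theta'_t\le\beta$ whenever $\theta_t<\theta'_t$. Then $0\le u_i^{\theta'}-u_i^\theta\le\beta$. Also, if $\theta_t\le b$ for all $t$, then $u_i^\theta\le\min(W_i,b)$.*

The bound does not grow with the number of times at which the caps differ. The next lemma turns it into a deviation inequality that is independent of $N$ and of the horizon.

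**Lemma 6 (Comparison of nearby value functions).** *Let $u,u'$ be fixed families as in (5), with $0\le u'_i-u_i\le\beta$ for some $\beta>0$. Let $E$ be the event that all residuals of both families are nonnegative. For $\zeta\in(0,1)$,*

$$\mathbb E\Big[\mathbf 1_E\exp\Big(\frac\zeta\beta\Big(Y(u)-\frac{Y(u')}{1-\zeta}\Big)\Big)\Big]\le1.$$

Rare jumps to very large values do not concentrate. They are handled separately, using the fact that the adversary collects them.

**Lemma 7 (Large values).** *For $b>0$, let $\bar u_i=\min(W_i,b)$ and $G=\{w_t\le b\text{ for all }t\}$. On $G$, all residuals of $\bar u$ are nonnegative. Moreover, $\mathbb E[\mathbf 1_GY(\bar u)]\le\mathbb EX$.*

For fixed $\delta$, persistence lets us round $w$ to a staircase with $O(1+\log\kappa)$ steps. We then repeatedly double a floor under the staircase, reaching a constant height after $O(\Lambda)$ rounds. A low floor leaves many possible staircases but has small influence. A high floor has large influence, but few steps rise above it. Lemma 6 controls each round, and Lemma 7 controls the end of the chain.

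## 4 Method: Searching over Staircase Caps

Set

$$h=\Big\lceil\frac\delta{1-\gamma}\Big\rceil,\qquad T=\Big\lceil\frac1\delta\ln\frac\kappa\delta\Big\rceil.$$

Block $j$ consists of the times $jh\le t<(j+1)h$, for $0\le j<T$. Given a unit $\phi>0$ and positive integers $x=(x_0,\dots,x_{T-1})$, the *staircase* $\theta[\phi,x]$ equals $\phi x_j$ on block $j$. For $t\ge Th$ it equals $\gamma^tV_{\max}$, which imposes no restriction.

**Algorithm 1** Capped value factorization

**Require:** local MDPs and initial states, $k$, $\rho$, $\delta$

1. Solve each local MDP for $V_i$.
2. **For** each $\widehat D\in\{2^jm_0:0\le j\le\lfloor\log_2\kappa\rfloor\}$ and each positive integer vector $x$ with $\sum_jx_j\le9T/\delta^3$:
   - set $\phi=\delta\widehat D/(kT)$ and $\theta=\theta[\phi,x]$;
   - solve (3) for each agent, backward from $u_i^\theta(\cdot,Th)=\gamma^{Th}V_i$;
   - evaluate $\mathcal C_\rho(\theta)$.
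3. **Return** $\pi^\theta$ and $\mathcal C=\mathcal C_\rho(\theta)$ for a cap of least certificate.

During execution, each agent needs only its own table and its own clock.

## 5 Limits of the Guarantee

**Proposition 8 (Lower bounds in the stall game).**

1. *For every $k$ and $\gamma$, there are instances with $\rho=K=k$ and arbitrarily large $\kappa$ on which the fault-free optimal policy has worst-case damage at least $(\gamma\kappa/8)\,\mathcal D^\star$.*
2. *For every $k$ and $\gamma$, there are instances with $\kappa=1/\gamma$ on which $\mathcal D^\star(k,k)/\mathcal D^{\rm gr}(k)$ exceeds any prescribed number below $2-\gamma$.*
3. *For $\rho=K=1$, there is a sequence of instances on which every decentralized policy, even with shared randomness, has worst-case damage at least $(4/3-o(1))\,\mathcal D^\star$.*

By part 2, the constant 2 in the comparison with $\mathcal D^{\rm gr}$ cannot be lowered uniformly in $\gamma$. By part 3, the coupling created by the adversary has a real cost. The last result shows that representability by a mixer cannot replace our assumptions on the dynamics.

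**Proposition 9 (Interacting agents).** *Fix $\gamma$ and $H\ge1$. For agents that jointly control an MDP with $H+1$ states, approximating $\mathcal D^\star(K,K)$ within a factor below $(3/2)^H$ is NP-hard, with $K$ part of the input. This holds even if the robust action values in every state are given exactly by a single-hidden-layer ReLU QMIX mixer.*

## 6 Conclusion

For independent agents with freezing stalls and $\rho\ge1$, one public sequence of value caps replaces centralized control at a factor $O(\Lambda^2)$ in damage. The factor tends to 2 when $\rho/\Lambda^2$ grows. This is a guarantee for a policy against the full robust optimum, over the whole horizon.

The guarantee is multiplicative in damage, not in return, and it assumes known local models. It does not cover collisions between agents or the training of neural networks. For $\rho<1$, it compares only with budgets $k\ge1$. We do not know whether the term $\Lambda^2$ is necessary, or whether another decentralized policy can beat the factor 2 against $\mathcal D^\star$.

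## AI Disclosure

This manuscript, including its proofs, was written by an AI system.

## A PROOFS

Let $\mathcal F_t$ contain the history through the faults and actions at time $t$, but not the ensuing transitions. Given $\mathcal F_t$, the next local states are independent. Every residual satisfies $|d_{i,t}(u)|\le\gamma^tV_{\max}$, so all sums of residuals converge absolutely and are uniformly bounded.

### A.1 Proof of Lemma 3 (Certificate)

Fix an agent with clock $n_t$, and put $U_t=\gamma^{t-n_t}u_i^\theta(s_{i,t},n_t)$. If the clock advances, the attempted action is executed, and (3) gives

$$U_t=\gamma^tr_i(s_{i,t},a_{i,t})+\mathbb E[U_{t+1}\mid\mathcal F_t].$$

If the clock pauses, the reward is zero and $U_{t+1}=\gamma U_t$. In that case the cap allowed an action other than `noop`, so

$$U_t\le\gamma^{t-n_t}W_i(s_{i,t},n_t)\le\max_{n\le t}\gamma^{t-n}\theta_n.$$

Since $U_t\le\gamma^tV_{\max}\to0$, the agent's expected return is

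$$u_i^\theta(s_{i,0},0)-(1-\gamma)\,\mathbb E\sum_{t\text{ paused}}U_t.$$

At most $|S_t|$ clocks pause at time $t$. Summing over agents proves the lemma. □

### A.2 Proof of Lemma 4 (Persistence)

An agent with $W_{i,t}>w_t$ is among the $k$ largest and is stalled. The stalled agents keep their states, so $w_{t+1}\ge\gamma w_t$ and $m_{t+1}\ge\gamma m_t$. Each of them has residual $d_{i,t}(W)=(1-\gamma)W_{i,t}$. All other residuals of $W$ are nonnegative by Bellman optimality. Hence

$$X_{\ge t}\ge(1-\gamma)\sum_{n\ge t}m_n\ge m_t.$$

Together with $m_n\ge kw_n$, this gives (6). □

### A.3 Proof of Lemma 5 (Influence)

Raising a cap allows more actions, so $u_i^\theta\le u_i^{\theta'}$. Conversely, follow an optimal policy for $\theta'$ until it first prescribes an action forbidden by $\theta$, and then play `noop` forever. At that time $\theta_t<W_i(s,t)\le\theta'_t\le\beta$. The value forfeited is $u_i^{\theta'}(s,t)\le W_i(s,t)\le\beta$, and it is forfeited only once.

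For the last claim, no reward is earned before the first action other than `noop`. At that moment, the remaining value is at most $W_i(s,t)\le\theta_t\le b$. □

### A.4 Proof of Lemma 6 (Comparison)

Put $\eta=\zeta/\beta$ and $g_{i,t}=(u'_i-u_i)(s_{i,t},t)$. Then $1-\zeta\le1-\eta g_{i,t}\le1$. Subtracting the definitions of the two residuals gives

$$\mathbb E[g_{i,t+1}\mid\mathcal F_t]=g_{i,t}+d_{i,t}(u)-d_{i,t}(u').$$

When both residuals are nonnegative,

$$\begin{aligned}
\mathbb E[1-\eta g_{i,t+1}\mid\mathcal F_t]
&=(1-\eta g_{i,t})\Big(1-\eta\,\frac{d_{i,t}(u)-d_{i,t}(u')}{1-\eta g_{i,t}}\Big)\\
&\le(1-\eta g_{i,t})\exp\Big(-\eta\,d_{i,t}(u)+\frac{\eta\,d_{i,t}(u')}{1-\zeta}\Big).
\end{aligned}$$

Let $E_t$ be the event that all residuals of $u$ and $u'$ before time $t$ are nonnegative. Define

$$A_t=\sum_{n<t}\sum_i\Big(d_{i,n}(u)-\frac{d_{i,n}(u')}{1-\zeta}\Big),\qquad Z_t=\mathbf 1_{E_t}\,e^{\eta A_t}\prod_i(1-\eta g_{i,t}).$$

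Conditional independence gives $\mathbb E[Z_{t+1}\mid\mathcal F_t]\le Z_t$. Since $g_{i,t}\to0$, Fatou's lemma yields

$$\mathbb E[\mathbf 1_Ee^{\eta A_\infty}]\le Z_0\le e^{-\eta\sum_ig_{i,0}}.$$

The first sum in (5) is nonnegative for $u'$, so $Y(u)-Y(u')/(1-\zeta)\le\sum_ig_{i,0}+A_\infty$. The claim follows. □

### A.5 Proof of Lemma 7 (Large Values)

Let $\sigma$ be the first time at which $w_t>b$, so that $G=\{\sigma=\infty\}$. We may assume $w_0\le b$, since otherwise $G$ is empty. Put

$$e_{i,t}=(W_{i,t}-b)_+,\qquad e_{i,\infty}=0,\qquad c_{i,t}=\mathbb E[e_{i,t+1}\mid\mathcal F_t].$$

Then

$$d_{i,t}(\bar u)=d_{i,t}(W)-e_{i,t}+c_{i,t}.\tag{7}$$

Suppose $t<\sigma$. If $W_{i,t}>b$, the agent is stalled and $d_{i,t}(\bar u)=b-\min(\gamma W_{i,t},b)\ge0$. If $W_{i,t}\le b$, then $d_{i,t}(\bar u)\ge c_{i,t}\ge0$. This proves the first claim.

Define $Y_\sigma=\sum_ie_{i,0}+\sum_{t<\sigma}\sum_id_{i,t}(\bar u)$, which equals $Y(\bar u)$ on $G$. Since $\{t<\sigma\}\in\mathcal F_t$, summing (7) gives

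$$\mathbb EY_\sigma=\mathbb E\Big[X_{<\sigma}+\sum_ie_{i,\sigma}\Big].\tag{8}$$

Call agent $i$ *crowded* at time $t+1$ if $W_{i,t}\le b$ and at least $k$ other agents have present value above $b$ at time $t+1$.

*Uncrowded agents.* At a finite time $\sigma$, at most $k$ uncrowded agents exceed $b$. This is clear if exactly $k$ agents exceed $b$. If more do, every uncrowded one among them already exceeded $b$ at time $\sigma-1$, and fewer than $k$ agents did so. The uncrowded agents therefore contribute at most $m_\sigma\le X_{\ge\sigma}$ to $\sum_ie_{i,\sigma}$.

*Crowded agents.* Given $\mathcal F_t$, whether $i$ is crowded at $t+1$ is independent of its own transition. On $\{t<\sigma\}$, being crowded implies $\sigma=t+1$. On that event,

$$\mathbb E[e_{i,t+1}\mathbf 1\{i\text{ crowded}\}\mid\mathcal F_t]\le d_{i,t}(\bar u)\,\Pr(\sigma=t+1\mid\mathcal F_t).$$

Summing over $i$ and $t$ bounds their expected contribution by

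$$\mathbb E\Big[\mathbf 1_{G^c}\sum_id_{i,\sigma-1}(\bar u)\Big]\le\mathbb E[\mathbf 1_{G^c}Y_\sigma].$$

Substituting both bounds in (8) gives $\mathbb EY_\sigma\le\mathbb EX+\mathbb E[\mathbf 1_{G^c}Y_\sigma]$, which is the second claim. □

### A.6 Proof of Theorem 1

Part 1 is Lemma 3. For part 2, fix an optimal controller against the greedy adversary and write $D=\mathbb EX=\mathcal D^{\rm gr}(k)$.

**Step 1: parameters.** Lemma 4 gives $D\ge m_0$. The fault-free optimal policy has $X=(1-\gamma)\sum_tm_t\le kV_{\max}$, so $D\le\kappa m_0$. The algorithm therefore tries some $\widehat D\in(D/2,D]$. For this value, put

$$\phi=\frac{\delta\widehat D}{kT},\qquad L=\Big\lceil\log_2\frac{2T}{\delta^2}\Big\rceil,\qquad b=2^L\phi,\qquad\lambda=\ln(T2^L),\qquad\zeta=\frac\delta{L+1}.$$

The definitions imply

$$\frac D{k\delta}\le b\le\frac{4D}{k\delta},\qquad\gamma^{h-1}\ge1-\delta,\qquad1-\gamma^h\ge\frac\delta2,\qquad\gamma^{Th}V_{\max}\le\frac{\delta D}k\le b.\tag{9}$$

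The last two use $\gamma^h\le e^{-\delta}$. Let $G$ and $\bar u$ be as in Lemma 7.

**Step 2: round the random threshold.** Let $z_j$ be the maximum of $w_t$ over block $j$. Set $x_j=\max(1,\lceil z_j/\phi\rceil)$ and $\Theta^0=\theta[\phi,x]$. Then $\Theta^0_t\ge w_t$ for every $t$.

If $z_j=w_n$ with $n$ in block $j$, then (6) and (9) give $(1-\gamma)\sum_{t=n}^{n+h-1}w_t\ge\delta z_j/2$. Each time belongs to at most two of these windows. Hence

$$\sum_jz_j\le\frac{4X}{k\delta}.\tag{10}$$

Next let $n\le t$ lie in block $j$, and write $z_j=w_{n'}$ with $|n'-n|\le h-1$. Persistence gives

$$w_{t+h-1}\ge\gamma^{t-n+2(h-1)}z_j\ge(1-\delta)^2\gamma^{t-n}z_j.$$

So the sequence that equals $z_j$ on block $j$ and vanishes after the last block has norm at most $(1-\delta)^{-2}X/k$.

The norm (4) is monotone and subadditive. The indicator of one block has norm $(1-\gamma)(h-1)+1\le2$, and the tail of a staircase has norm $\gamma^{Th}V_{\max}$. Since $\phi x_j\le z_j+\phi$,

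$$\|\Theta^0\|\le\frac X{k(1-\delta)^2}+2T\phi+\gamma^{Th}V_{\max}\le\frac X{k(1-\delta)^2}+\frac{3\delta D}k.\tag{11}$$

**Step 3: build the chain.** On $G$ we have $x_j\le2^L$ for all $j$. For $0\le\ell\le L$, let

$$x_j^\ell=\max(x_j,2^\ell),\qquad\Theta^\ell=\theta[\phi,x^\ell],\qquad u^\ell=u^{\Theta^\ell}.$$

Put $u^{L+1}=\bar u$. On $G$, Lemma 5 gives

$$0\le u^{\ell+1}-u^\ell\le\beta_\ell\triangleq2^{\ell+1}\phi\qquad(0\le\ell\le L).$$

For $\ell=L$, this uses $\Theta^L_t\le b$ for all $t$.

Since $\Theta^\ell\ge w$, every executed action is allowed under $\Theta^\ell$. By (3), all residuals of $u^0,\dots,u^L$ are nonnegative. By Lemma 7, the same holds for $u^{L+1}$ on $G$. Here and below, residuals and $Y$ are evaluated on each run at the realized function $u^\ell$.

**Step 4: bound each link.** On $G$, the pair $(u^\ell,u^{\ell+1})$ is determined by $x^\ell\in\{2^\ell,\dots,2^L\}^T$. For a vector $v$ in this set, let $n_\ell(v)$ count the entries exceeding $2^\ell$. Then

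$$\sum_ve^{-\lambda n_\ell(v)}\le(1+2^Le^{-\lambda})^T=(1+1/T)^T\le e.$$

Apply Lemma 6 to the fixed pair determined by each $v$, multiply by $e^{-\lambda n_\ell(v)}$, and sum. By Step 3, the event in that lemma contains $G\cap\{x^\ell=v\}$. Thus

$$\mathbb E\Big[\mathbf 1_G\exp\Big(\frac\zeta{\beta_\ell}\Big(Y(u^\ell)-\frac{Y(u^{\ell+1})}{1-\zeta}\Big)-\lambda n_\ell(x^\ell)\Big)\Big]\le e.$$

Write $y_\ell=\mathbb E[\mathbf 1_GY(u^\ell)]$. The inequality $q\le e^{q-1}$, valid for all real $q$, gives

$$y_\ell\le\frac{y_{\ell+1}}{1-\zeta}+\frac{\beta_\ell}\zeta\big(\lambda\,\mathbb E[\mathbf 1_Gn_\ell(x^\ell)]+1\big).\tag{12}$$

**Step 5: sum the links.** If $x_j>2^\ell$, then $z_j>2^\ell\phi$. Summing a geometric series and using (10),

$$\sum_\ell\beta_\ell\,n_\ell(x^\ell)\le4\sum_jz_j\le\frac{16X}{k\delta},\qquad\sum_\ell\beta_\ell\le4b\le\frac{16D}{k\delta}.$$

Lemma 7 gives $y_{L+1}\le D$, and $(1-\zeta)^{L+1}\ge1-\delta$. Iterating (12) yields

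$$y_0\le\frac D{1-\delta}\Big(1+\frac{16(L+1)(\lambda+1)}{k\delta^2}\Big).\tag{13}$$

**Step 6: fix one cap.** The residuals of $u^0$ are nonnegative, so (4) and (5) give $0\le\mathcal C_\rho(\Theta^0)\le Y(u^0)+\rho\|\Theta^0\|$.

Let $G'=\{X\le D/\delta\}$. Markov's inequality gives $\Pr(G')\ge1-\delta$, and (6) and (9) give $G'\subseteq G$. By (11) and (13), some outcome in $G'$ produces a cap $\theta$ with

$$\frac{\mathcal C_\rho(\theta)}D\le\frac1{(1-\delta)^2}\Big(1+\frac{16(L+1)(\lambda+1)}{k\delta^2}\Big)+\frac\rho k\Big(\frac1{(1-\delta)^3}+\frac{3\delta}{1-\delta}\Big).$$

For $\delta\le\frac12$, the right side is at most

$$(1+20\delta)\Big(1+\frac\rho k\Big)+\frac{64(L+1)(\lambda+1)}{k\delta^2}.$$

Both $L+1$ and $\lambda+1$ are $O(\Lambda+\log(1/\delta))$, so their product is $O(\Lambda^2/\delta)$. This is (1).

On $G'$, (10) also gives $\sum_jx_j\le T+4D/(k\delta^2\phi)\le9T/\delta^3$. The algorithm therefore examines this cap, which proves part 2.

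**Step 7: complexity.** The number of caps examined is at most

$$(1+\log_2\kappa)\binom{\lfloor9T/\delta^3\rfloor}T\le(1+\log_2\kappa)(9e/\delta^3)^T.$$

Each takes $Th=O(T/(1-\gamma))$ rounds of backward induction per agent. Its norm is a finite sum followed by a geometric tail. This gives the stated operation count. □

### A.7 Proof of Proposition 8

In these examples, a *prize state* pays its prize when the agent next acts. An agent that is paid, or that loses a gamble, moves to a terminal state of value zero.

**Part 1.** Take $N=nk$ identical agents, with $n\ge2$. Each may take a safe reward $1-1/n$, or gamble and reach a prize state worth $2n/\gamma$ with probability $1/(2n)$. The initial value is 1, gambling is uniquely optimal, and $\kappa=2n/\gamma$.

Against gambling, the adversary waits one step and then stalls up to $k$ winners forever. For each agent, Markov's inequality shows that fewer than $k$ others win with probability at least $\frac12$. The damage is therefore at least $nk/2$. The safe policy loses at most $N/n=k$ through its choices and at most $k$ through stalls. The ratio is at least $n/4=\gamma\kappa/8$.

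**Part 2.** Let $k$ agents be paid 1 at their first action, and let $k$ others be paid $(1+\nu)/\gamma$ at their second action, where $\nu>0$. Then $\kappa=1/\gamma$. Greedy stalls the second group forever, so $\mathcal D^{\rm gr}(k)=k(1+\nu)$. Stalling the first group once and then the second group forever inflicts at least $k(1-\gamma)+k(1+\nu)$. Let $\nu\downarrow0$.

**Part 3.** Let $\gamma=1-n^{-2}$ and $p=n^{-1/2}$, and define $q$ by $(1-q)^n=\frac12$. All prizes equal 1. Each of $n$ *scouts* can gamble with success probability $q$. Each of $n$ *workers* can gamble with success probability $p$, or take the safe reward $\gamma p-1/(2n)$. Let $n\to\infty$.

A centralized controller lets the scouts gamble at time zero while the workers wait, which costs $o(1)$. If a scout wins, everyone then plays the fault-free optimum, and stalls cost at most $V_{\max}=1$. Otherwise the workers play safe and any stalled scout is abandoned, at a cost of at most $\frac12+o(1)$. A scout wins with probability at most $\frac12$, so $\mathcal D^\star\le\frac34+o(1)$.

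Against a decentralized policy, the adversary stalls only the first winner, forever. Condition on the policy's randomness. Each agent then has a fixed choice and a fixed acting time $t_i\in\{0,1,\dots,\infty\}$, because it observes nothing informative before acting. Introduce an independent time $\tau$ with $\Pr(\tau\ge t)=\gamma^t$, and say that $i$ *participates* if $t_i\le\tau$. Adding the losses from waiting, from safe choices, and from the stalled winner, the damage is at least

$$\mathbb E\Big[\sum_{i\text{ not participating}}V_i(s_{i,0})+\frac{\#\{\text{safe participants}\}}{2n}+\gamma\,\mathbf 1\{\text{a participant wins}\}\Big].$$

Condition on $\tau$. If at least $n^{2/3}$ participating workers gamble, the last term has mean $1-o(1)$. Otherwise the workers contribute at least $\frac12-o(1)$ to the first two terms. By a union bound, the nonparticipating scouts and the last term together contribute at least $\gamma/2$ in expectation. In both cases the damage is at least $1-o(1)$. □

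### A.8 Proof of Proposition 9

We use the following result of Feige (1998, Theorem 5.3 and its proof). Given a set system and an integer $K$, it is NP-hard to distinguish whether some $K$ sets cover every element or every $K$ sets cover at most a $2/3$ fraction.

Create one agent per set, with actions `work` and `noop`. Let $\operatorname{cov}(S)$ be the fraction of elements covered by $S$, and let $c=\max_{|S|\le K}\operatorname{cov}(S)$. The states are $0,\dots,H$, the initial state is 0, and $H$ is terminal. If the agents in $S$ play `noop` in state $j<H$, the reward is $\gamma^{H-j}(1-\operatorname{cov}(S))$. The next state is $j+1$ with probability $\operatorname{cov}(S)$ and is $H$ otherwise.

The fault-free value of state $j<H$ is $\gamma^{H-j}$. Backward induction gives the robust values

$$Q^\star(j,S)=\gamma^{H-j}\big(1-c^{H-j-1}\operatorname{cov}(S)\big),\qquad V^\star(j)=\gamma^{H-j}(1-c^{H-j}).$$

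Thus $\mathcal D^\star(K,K)=\gamma^Hc^H$, and the two cases differ by a factor of at least $(3/2)^H$.

Finally, assign utility $q_i=0$ to `work` and $q_i=-1$ to `noop`. Then $1-\operatorname{cov}(S)$ is the average over elements $v$ of $\operatorname{ReLU}\big(1+\sum_{i\text{ covers }v}q_i\big)$. Each $Q^\star(j,\cdot)$ is therefore a single-hidden-layer ReLU mixer with nonnegative weights. □
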